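# Policies and distortion in value-based metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Q-function of a Markov Decision Process is 1-Lipschitz for the metric $d_{\Delta_\forall}$ of Le Lan, Bellemare and Castro, which compares two states under all policies. In practice only a few policies are used. We ask how much must then be lost. With $N$ states and effective horizon $H$, we show that a single stochastic policy always approximates the metric within a factor $(2NH)^{O(\log N)}$, whatever the rewards, transitions and number of actions. This quasi-polynomial loss is unavoidable: for $H\ge N$, the best guarantee is $H^{\Theta(\log N)}$ whether one uses one policy or $N^{0.99}$. For a fixed factor $D$, the worst-case number of policies has the same order as the largest number of edges in an $N$-vertex graph with no cycle of length at most $D+1$. This already holds with two actions, at every discount factor.

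## 1 Introduction

A state metric helps an agent generalize when nearby states have nearby values. The policy changes during learning, so one would like this to hold for all policies at once. Le Lan et al. (2021) introduced $d_{\Delta_\forall}$ for this purpose. Because it is expensive to compute, their experiments replace the set of all policies by 50 sampled ones. The result is a lower bound on $d_{\Delta_\forall}$, but the Lipschitz guarantee needs an inequality in the other direction.

To see the difficulty, consider a corridor of $n$ states in which one action advances, the other terminates, and only leaving by the far end is rewarded. The uniformly random policy underestimates the distance between the entrance and the terminal state by a factor $2^{n-1}$. The policy that always advances measures it exactly. In a general environment, different pairs of states call for conflicting policies. Their value functions cannot simply be averaged, since the average need not be a value function.

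In this paper we study how well the *best* $K$ policies approximate $d_{\Delta_\forall}$. We find two regimes. With far fewer policies than states, the answer depends on the horizon and on how far the set of value functions is from convex. With enough policies for a constant factor, the horizon disappears and the answer is an extremal number from graph theory.

## 2 Overview

Our first contribution is that one policy suffices, up to a quasi-polynomial factor (Theorem 1). While Le Lan et al. (2021) bound each single-policy metric by $d_{\Delta_\forall}$, this is a quantitative converse. While Dadashi et al. (2019) showed that the value polytope can be non-convex, our proof limits that non-convexity (Corollary 1). The result is analogous to the plank theorem of Ball (1991), which finds a point of a symmetric convex body where several affine functions are simultaneously large.

Our second contribution is a lower bound that matches Theorem 1, up to the constant in the exponent, when the horizon is at least the number of states (Theorem 2).

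Finally, we determine the order of the number of policies needed for any fixed factor (Theorem 3). The upper bound here is the greedy coordinate selection of White and Zhang (2026), which applies to arbitrary points in $\ell_\infty$. One might expect value functions to do better, since with two actions they are generated by only $N$ binary choices. We show that they do not.

## 3 Background

We consider a finite MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma\rangle$ with $N\ge2$ states, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and effective horizon $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. For $V\in\mathbb R^{\mathcal S}$ write
$$Q_V(s,a)=\mathcal R_s^a+\gamma\sum_y\mathcal P_s^a(y)V(y),$$
so that $Q^\pi=Q_{V^\pi}$.

The *value polytope* $\mathcal V$ is the set of all $V^\pi$. It lies in the convex hull of the value functions of deterministic policies (Dadashi et al. 2019, Corollary 1). A deterministic policy is *extremal* if its value function is a vertex of this hull. These vertices are the adversarial value functions of Bellemare et al. (2019).

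### Value-based metrics and distortion

The pseudo-metrics of interest are
$$d_{\Delta_\pi}(s,t)=\max_a|Q^\pi(s,a)-Q^\pi(t,a)|,\qquad d_{\Delta_\forall}=\max_\pi d_{\Delta_\pi}.$$

**Definition 1.** The **distortion** of a set of policies $\Pi'$ is the least $D\in[1,\infty]$ such that $d_{\Delta_\forall}\le D\max_{\pi\in\Pi'}d_{\Delta_\pi}$. It is infinite if no finite $D$ works.

Distortion at most $D$ means that every $Q^\pi(\cdot,a)$ is $D$-Lipschitz for the metric computed from $\Pi'$.

### Graphs without short cycles

**Definition 2.** $\mathrm{ex}(N,D)$ is the largest number of edges in a simple $N$-vertex graph with no cycle of length at most $D+1$.

For an integer $k\ge1$ and $2k-1\le D<2k+1$, the classical Moore bound gives $\mathrm{ex}(N,D)\le N^{1+1/k}+N$. The girth conjecture of Erdős (1964) asserts that this order is attained. Complete bipartite graphs and projective planes attain it for $k=1,2$, and the graphs of Benson (1966) for $k=3,5$.

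## 4 Approximation from few policies

All proofs are in the appendix. We first note that a small set must use stochastic policies.

**Remark 1.** There is an MDP with $2n+1$ states in which any set of fewer than $n$ deterministic policies has infinite distortion.

**Theorem 1.** *In every MDP, for every integer $1\le K\le N$, some set of at most $K$ policies has distortion at most*
$$(2NH)^{350\log_2(2N/K)}.$$
*In particular, some policy $\pi$ satisfies $d_{\Delta_\pi}\le d_{\Delta_\forall}\le(2NH)^{O(\log N)}\,d_{\Delta_\pi}$.*

The proof looks for a policy under which the action gap at every state is a reasonable fraction of its largest possible value. Treating the states one at a time costs a polynomial factor per state, and so an exponential factor overall. We show that, at polynomial cost, the requirements of $m$ states can be replaced by those of at most $m/2$ other states. The same argument has a geometric consequence.

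**Corollary 1.** *The value polytope contains a translate of its convex hull scaled by $(2NH)^{-O(\log N)}$.*

The logarithm in the exponent of Theorem 1 cannot be removed.

**Theorem 2.** *For every $\gamma\in(0,1)$ and integer $\ell\ge1$ there is a two-action MDP with $3\cdot2^\ell$ states with the following property. If $K\sum_{i<j}\binom\ell i<2^\ell$, then every set of $K$ policies has distortion at least*
$$(1-\gamma^2)^{-j/2}\ge(H/2)^{j/2}.$$
*For a single policy one may take $j=\ell$.*

**Corollary 2.** *Fix $\delta\in(0,1)$. For large $N$, $H\ge N$ and $1\le K\le N^{1-\delta}$, the distortion of the best $K$ policies is $H^{\Theta(\log N)}$ in the worst case.*

## 5 Approximation from many policies

With more policies than states, deterministic policies become adequate.

**Lemma 1** (after White and Zhang 2026). *Every MDP has a set of at most $\mathrm{ex}(N,D)$ extremal policies with distortion at most $D$.*

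**Theorem 3.** *Let $D\ge1$ and $\mu=\frac1D-\frac1{\lfloor D\rfloor+1}$. For every $\gamma\in(0,1)$ and $N\ge56/\mu$ there is a two-action MDP with $N$ states, acyclic apart from terminal states, in which every set of policies with distortion at most $D$ has size at least*
$$\mu^3\,\mathrm{ex}(N,D)/1568.$$

The lower bound allows stochastic policies. For fixed $D$, the worst-case number of policies is therefore $\Theta(\mathrm{ex}(N,D))$. In particular, distortion $2k-1$ requires $\Omega(N^{1+1/k})$ policies if and only if the girth conjecture holds for $k$.

The obstacle in Theorem 3 is that a policy must select one edge of a graph with far more edges than the MDP has states. We let it select the two endpoints independently, over several rounds. Each selection of a non-edge at least halves the influence of all later rounds.

| Number of policies | Worst-case distortion | Status |
|---|---|---|
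| $1\le K\le N^{1-\delta}$ | $H^{\Theta(\log N)}$ | for $H\ge N$ |
| $3N$ | $O(\log N)$ | upper bound, from Lemma 1 |
| $\Theta(N^{6/5})$ | fixed $D\in[9,11)$ | necessary and sufficient |
| $\Theta(N^{4/3})$ | fixed $D\in[5,7)$ | necessary and sufficient |
| $\Theta(N^{3/2})$ | fixed $D\in[3,5)$ | necessary and sufficient |
| $\Theta(N^2)$ | fixed $D\in[1,3)$ | necessary and sufficient |

*Table 1: Numbers of policies and the distortion they guarantee.*

## 6 Discussion

A metric built from far fewer extremal policies than states has no worst-case Lipschitz guarantee. Stochastic policies restore one, and a linear number of policies makes it logarithmic.

Three limitations remain. For a fixed discount factor, our single-policy bounds do not match: the lower bound is polynomial in $N$ and the upper bound is $N^{O(\log N)}$. Our upper bounds are existence results with unoptimized constants, and they use maximizers of linear functionals over $\mathcal V$, which are NP-hard to find in general (Bellemare et al. 2019). Lastly, the hard instances involve very small distances, so allowing an additive error may change the answer.

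# Appendix

## A Proofs of the section Approximation from few policies

### A.1 The upper bound

We prove Theorem 1 through a series of lemmas. Throughout, $L=16N^2H^4$.

Following Weisz et al. (2023), the *range* of a state $x$ is
$$\rho_x=\max_{\pi,a,b}|Q^\pi(x,a)-Q^\pi(x,b)|.$$
If $\rho_x=0$, changing the policy at $x$ does not change its value function. We fix one action at each such state, and vary policies only on $\mathcal S_+=\{x:\rho_x>0\}$.

A *probe* is a finite set $u$ of affine functions on $\mathbb R^{\mathcal S}$ with $\max_\pi\max_{f\in u}|f(V^\pi)|=1$. A policy attaining this maximum is a *witness* for $u$. We identify each $x\in\mathcal S_+$ with the probe
$$\{V\mapsto(Q_V(x,a)-Q_V(x,b))/\rho_x\ :\ a,b\in\mathcal A\}.$$

Let $\psi_y^\pi=(I-\gamma\mathcal P^\pi)^{-1}e_y\in[0,H]^{\mathcal S}$, and let $\star$ be an extra symbol. For an affine $f$ with linear part $\dot f$, put
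$$f^\pi[\star]=f(V^\pi),\qquad f^\pi[y]=\rho_y\,\dot f(\psi^\pi_y).$$
For a probe $u$ and $v\in\mathcal S_+\cup\{\star\}$, the *weight* of the edge $u\to v$ is
$$w_\pi(u,v)=\max_{f\in u}|f^\pi[v]|.$$
Thus $w_\pi(u,y)$ measures how $u$ responds to an extra reward $\rho_y$ at $y$. A set of probes is *$\eta$-visible* if a single policy has $w_\pi(u,\star)\ge\eta$ for all its members.

**Lemma 2.** *Let $\pi,\pi'$ differ on the set $C$. For $x\in C$ put*
$$g_x(V)=\rho_x^{-1}\sum_a(\pi'(a|x)-\pi(a|x))\,Q_V(x,a).$$
*This is a convex combination of members of the probe $x$, and the following hold.*

*(a) $|w_{\pi'}(u,v)-w_\pi(u,v)|\le\sum_{x\in C}w_\pi(u,x)\,w_{\pi'}(x,v)$.*

*(b) If $C=\{x\}$, then $f^{\pi'}[v]-f^\pi[v]=t\,f^\pi[x]\,g_x^\pi[v]$ for some $t\in[1/H,H]$.*

*(c) $w_\pi(x,y)\le H\rho_y/\rho_x$ for $x,y\in\mathcal S_+$.*

*(d) If $\pi'$ is a witness for $u$, then $w_\pi(u,\star)\ge\frac12$, or $w_\pi(u,x)\ge\frac1{2N}$ for some $x\in C$.*

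*Proof.* The convex combination has coefficients $\pi'(a|x)\pi(b|x)$. The performance difference identity (Kakade and Langford 2002) and its analogue for $\psi_y$ read
$$V^{\pi'}-V^\pi=\sum_{x\in C}\rho_x\psi_x^\pi\,g_x(V^{\pi'}),\qquad \psi_y^{\pi'}-\psi_y^\pi=\sum_{x\in C}\rho_x\psi_x^\pi\,\dot g_x(\psi_y^{\pi'}).\tag{1}$$
Both are checked by applying $I-\gamma\mathcal P^\pi$. Hence
$$f^{\pi'}[v]-f^\pi[v]=\sum_{x\in C}f^\pi[x]\,g_x^{\pi'}[v],$$
which gives (a).

If $C=\{x\}$, exchanging the policies shows that this difference also equals $f^{\pi'}[x]\,g_x^\pi[v]$. Now $\psi_x^\pi(s)=\psi_x^\pi(x)\,\mathbb E_s[\gamma^{T_x}]$, where $T_x$ is the hitting time of $x$. Its law does not depend on the action at $x$, and $\psi_x^\pi(x)\in[1,H]$. So $\psi_x^{\pi'}=t\psi_x^\pi$ with $t\in[1/H,H]$, which gives (b).

Part (c) holds because two averages of $\psi_y^\pi$ differ by at most $H$. Part (d) is (a) with $v=\star$, using $w_{\pi'}(x,\star)\le1$. ∎

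The ratio of ranges in (c) can be arbitrarily large. The next lemma removes it.

**Lemma 3.** *Every weight is at most $L$.*

*Proof.* This is clear for $v=\star$. Fix $f\in u$, $y\in\mathcal S_+$ and $\pi$, and let $s=|f^\pi[y]|$. Let $\tau$ be a witness for $y$.

Starting from $\pi$, switch states to $\tau$ one at a time, for as long as some such switch changes $f[y]$ by at most $s/(2N)$. This ends at a policy $p$ with $|f^p[y]|\ge s/2$. Let $C$ be the set where $p$ and $\tau$ still differ. By Lemma 2(b,c), every $x\in C$ satisfies
$$|f^p[x]|\ge\frac{s}{2NH^2}\cdot\frac{\rho_x}{\rho_y}.\tag{2}$$
Inequality (2) also holds for $x=y$.

Lemma 2(a,c), applied to the pair $(\tau,p)$, gives
$$1=w_\tau(y,\star)\le w_p(y,\star)+\sum_{x\in C}H\frac{\rho_x}{\rho_y}\,w_p(x,\star).$$
So some $x\in C\cup\{y\}$ has $w_p(x,\star)\ge\rho_y/(2NH\rho_x)$. Together with (2),
$$|f^p[x]|\,w_p(x,\star)\ge\frac{s}{4N^2H^3}.$$

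Some action $a$ has $|Q^p(x,a)-V^p(x)|\ge\rho_xw_p(x,\star)/2$. By Lemma 2(b), switching $x$ to $a$ changes $f[\star]$ by at least $s/(8N^2H^4)$. This change is at most $2$, so $s\le L$. ∎

**Lemma 4.** *Suppose $w_p(x,\star)\ge\eta>0$ for all $x\in A\subseteq\mathcal S_+$. There are signs $\epsilon_x$ such that*
$$V=V^p+\sum_{x\in A}\epsilon_x\zeta_x\rho_x\psi_x^p$$
*is a value function for every $\zeta\in[0,\eta/(4NL)]^A$.*

*Proof.* The residual $V(x)-\sum_bp(b|x)Q_V(x,b)$ equals $\epsilon_x\zeta_x\rho_x$ on $A$ and $0$ elsewhere. For $x\in A$, choose an action $a$ such that
$$g(V)=\rho_x^{-1}\Big(Q_V(x,a)-\sum_bp(b|x)Q_V(x,b)\Big)$$
has $|g(V^p)|\ge\eta/2$. Let $\epsilon_x$ be the sign of $g(V^p)$.

By Lemma 3, $|g(V)-g(V^p)|\le\eta/4$, so $\epsilon_xg(V)\ge\eta/4\ge\zeta_x$. Mix $a$ into $p(\cdot|x)$ with probability $\zeta_x/|g(V)|$. Doing this at each $x\in A$ gives a policy whose Bellman equation $V$ satisfies. ∎

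Visibility can be passed backwards along heavy edges, even when those edges are heavy under an unrelated policy.

**Lemma 5.** *Let $\eta,\theta\in(0,1]$, let $Y\subseteq\mathcal S_+$ be $\eta$-visible, and let $q$ be any policy. Let $U$ be a set of at most $N^2$ probes. Suppose each $u\in U$ lies in $Y$ or has $w_q(u,v)\ge\theta$ for some $v\in Y\cup\{\star\}$. Then $U$ is $\eta\theta L^{-6}$-visible.*

*Proof.* Put $\eta_1=\eta/(2NL)$ and start from a policy under which $Y$ is $\eta$-visible. While the current policy differs from $q$ at a state $x$ with $w(x,\star)<\eta_1$, switch $x$ to $q$. By Lemmas 2(a) and 3, each switch changes each $w(y,\star)$ by at most $L\eta_1$.

The final policy $p$ therefore has $w_p(y,\star)\ge\eta/2$ on $Y$. The set $A=\{x:w_p(x,\star)\ge\eta_1\}$ contains $Y$ and every state where $p$ and $q$ differ. For $u\in U\setminus Y$, the same two lemmas give
$$\theta\le w_p(u,v)+L\sum_{x\in A}w_p(u,x).$$
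Hence $w_p(u,v')\ge\theta/(2NL)$ for some $v'\in A\cup\{\star\}$.

Apply Lemma 4 with $\zeta=r\xi$, where $r=\eta_1/(4NL)$ and $\xi$ is uniform on $[0,1]^A$. Each $u\in U$ has a member $f$ which, as an affine function of $\xi$, has a coefficient of magnitude at least $\omega=r\theta/(2NL)$. This may be its constant coefficient.

If all its non-constant coefficients are below $\omega/(2N)$ in magnitude, then $|f|\ge\omega/2$ everywhere. Otherwise, conditioning on all but one coordinate gives $\Pr(|f|<t)\le4Nt/\omega$. Take $t=\omega/(8N^3)$. By a union bound, some $\xi$ makes $|f|\ge t$ for all $u$ at once. Finally,
$$t=\frac{\eta\theta}{128N^6L^3}\ge\eta\theta L^{-6}.\qquad∎$$

The main step halves the number of states that must be made visible.

**Lemma 6.** *For every $U\subseteq\mathcal S_+$ there are a policy $q$ and a set $Y\subseteq\mathcal S_+$ with $|Y|\le|U|/2$ such that every $u\in U$ reaches $Y\cup\{\star\}$ along at most four edges, each of weight $w_q\ge L^{-4}$.*

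*Proof.* Put $\varepsilon=1/(2N^3H)$. We modify a policy $q$, initially arbitrary, while giving each $u\in U$ a *tether*: a walk of one or two edges starting at $u$.

Each tether edge is either *strong*, with grade $\varepsilon$, or *weak*, with grade $\varepsilon^2/L$. When an edge is created, its weight is at least its grade. A state $x$ is *safe* if every current tether edge $a\to b$ satisfies
$$w_q(a,x)\,w_q(x,b)\le\varepsilon\cdot\mathrm{grade}(a\to b).\tag{3}$$
We change $q$ only at safe states, and at most $N^3$ times. By Lemma 2(b), each change costs a tether edge at most $1/(2N^3)$ of its grade. So every tether edge keeps a weight of at least half its grade, and hence at least $\varepsilon^2/(2L)\ge L^{-4}$.

*The procedure.* Take any untethered $u\in U$, with witness $\tau$. If $w_q(u,\star)\ge1/2$, give it the strong tether $u\to\star$. Otherwise Lemma 2(d) provides a state $x$ where $q$ and $\tau$ differ, with $w_q(u,x)\ge1/(2N)\ge\varepsilon$. If $x$ is safe, switch it to $\tau$ and repeat this step for $u$.

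If $x$ is not safe, (3) fails for an edge $a\to b$ on the tether of some $u'$. There are two cases.

1. If $w_q(x,b)\ge\varepsilon^2/L$, give $u$ the tether $u\to x\to b$, with the first edge strong and the second weak. Call $u'$ the *parent* of $u$.
2. Otherwise Lemma 3 gives $w_q(a,x)w_q(x,b)<\varepsilon^2$, so $a\to b$ is weak. The tether of $u'$ is then $u'\to a\to b$, and the failure of (3) forces $w_q(a,x)>\varepsilon$. Replace this tether by $u'\to a\to x$ and give $u$ the tether $u\to x$, with all edges strong. Declare $u$ and $u'$ *settled*, make $u'$ parentless, and make it the parent of $u$. Erase the tethers and parents of all unsettled members of $U$.

Continue until every member of $U$ is tethered.

*Termination.* Settled tethers have no weak edge, so they are never altered. Case 2 therefore settles two new members each time, and occurs at most $N/2$ times. It divides the procedure into at most $N$ phases. Each phase treats at most $N$ members, using at most $N$ switches for each. This gives the bound $N^3$.

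*Choosing $Y$.* Let $e(u)$ be the end of the final tether of $u$. If $u'$ is the parent of $u$, then either $e(u)=e(u')$ or $e(u)\to e(u')$ is a tether edge. The parent relation is a forest, because an unsettled member is tethered after its parent. A tree with only one vertex $u$ has $e(u)=\star$.

In each tree with $k\ge2$ vertices, classify the non-root vertices by depth modulo 3. Select the root and the smallest class. This selects at most $1+\lfloor(k-1)/3\rfloor\le k/2$ vertices. Every vertex of the tree is selected, or has a selected parent or grandparent.

Let $Y$ consist of the ends, other than $\star$, of the selected tethers. Each $u$ reaches $e(u)$ within two edges, and $Y\cup\{\star\}$ within two more. ∎

**Lemma 7.** *Every $U\subseteq\mathcal S_+$ with $|U|<2^k$ is $L^{-40k}$-visible.*

*Proof.* We use induction on $k$; for $k=0$ the set is empty. Take $q$ and $Y$ from Lemma 6. Let $Y_i$ be the set of states that reach $Y\cup\{\star\}$ along at most $i$ edges of weight at least $L^{-4}$. By induction, $Y_0=Y$ is $L^{-40(k-1)}$-visible. Lemma 5 passes from $Y_i$ to $Y_{i+1}$ at the cost of a factor $L^{-10}$, and $U\subseteq Y_4$. ∎

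**Proof of Theorem 1.** Each pair with $d_{\Delta_\forall}(s,t)>0$ defines a probe
$$u_{st}=\{V\mapsto(Q_V(s,a)-Q_V(t,a))/d_{\Delta_\forall}(s,t)\ :\ a\in\mathcal A\},$$
for which $w_\pi(u_{st},\star)=d_{\Delta_\pi}(s,t)/d_{\Delta_\forall}(s,t)$. Fix any policy $q$. By Lemma 2(d), each such probe has an edge of weight $w_q\ge1/L$.

Put $\lambda=\log_2(2N/K)\ge1$. Partition $\mathcal S_+$ into $K$ possibly empty groups of size at most $2N/K$. By Lemma 7, each group is $L^{-80\lambda}$-visible. Assign each pair to the group containing the head of its edge, or to any group if the head is $\star$.

By Lemma 5, the probes assigned to one group are $L^{-80\lambda-7}$-visible. One policy per group thus gives distortion at most $L^{87\lambda}\le(2NH)^{350\lambda}$. ∎

**Proof of Corollary 1.** By Lemma 7, $\mathcal S_+$ is $\eta$-visible under some policy $p$, with $\eta=L^{-O(\log N)}$. By (1), $\mathcal V$ and its convex hull lie in the parallelepiped $V^p+\sum_x[-1,1]\rho_x\psi_x^p$. By Lemma 4, $\mathcal V$ contains a translate of this parallelepiped scaled by $\eta/(8NL)$. ∎

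### A.2 The lower bound

We build MDPs incrementally, starting from an absorbing state $\bot$ with zero reward. Old states never lead to new ones, so their values do not change. Let $Z$ be the set of states built so far. A function of the policy is *readable* if it is an affine function of $V^\pi|_Z$.

**Lemma 8.** *Given finitely many readable functions $h$, there are $\kappa>0$, a readable $B$, and actions $R(h)$ leading into $Z$, with rewards in $[0,1]$, whose Q-values are $B+\kappa h$.*

*Proof.* Write $h=c+\sum_{y\in Z}c_yV(y)$. Since $V(\bot)=0$, we may adjust $c_\bot$ so that $\sum_yc_y=0$. Let $R(h)$ have reward $\frac12+\kappa c$ and transition probabilities $1/|Z|+\kappa c_y/\gamma$. These are valid for small $\kappa$, and give $B=\frac12+\frac\gamma{|Z|}\sum_{y\in Z}V(y)$. ∎

This provides two operations.

- **Choice.** Add a state with actions $R(h_0)$ and $R(h_1)$. This makes readable a quantity that a deterministic policy can set to either $h_0$ or $h_1$.
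- **Output.** Given readable $F(x)$ for $x\in X$, add states $x\in X$ whose two actions are both $R(F(x))$. Then $d_{\Delta_\pi}(x,x')=\kappa|F(x)-F(x')|$ for every policy.

With $n-1$ choices we can **pick** one of $h_1,\dots,h_n$, by repeatedly choosing between the current pick and the next entry.

With $n-1$ choices we can also **split** a readable $\alpha$. For $i<n$, choose $\lambda_i\in\{0,\ \alpha-\sum_{j<i}\lambda_j\}$, and let $\lambda_n$ be the remainder. Under deterministic policies, the possible vectors $\lambda$ are exactly $\alpha e_1,\dots,\alpha e_n$.

**Proof of Remark 1.** Split $1$ into $n$ parts, and output $F(x_i)=\lambda_i$ and $F(x_0)=0$. This uses $2n+1$ states. Each $x_i$ is at positive distance from $x_0$ under $d_{\Delta_\forall}$, but a deterministic policy separates only one of them from $x_0$. ∎

The next lemma uses a cycle to make two signals nearly exclusive, even for stochastic policies.

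**Lemma 9.** *Let $\beta=\sqrt{1-\gamma^2}$ and let $h$ be readable. By adding two states we can make $hf$ and $hg$ readable, where $f$ and $g$ depend only on the policy at the new states and satisfy the following:*

- *each of $f,g$ equals $1$ under some policy;*
- *under every policy, $\max(|f|,|g|)\le1$ and $\min(|f|,|g|)\le\beta$.*

*Proof.* Put $c_1=1$ and $c_2=1-\beta$. The new states $y_1,y_2$ have two actions.

- *Stop* at $y_i$ acts as $R(c_ih)$ with probability $1/(1+\gamma)$. Otherwise it moves to $\bot$ without reward.
- *Pass* moves to the other new state without reward with probability $\gamma$. Otherwise it acts as $R(0)$.

Let $\sigma_i$ be the probability of stopping at $y_i$. The readable quantities $W_i=((1+\gamma)V(y_i)-B)/\kappa$ satisfy
$$W_i=\sigma_ic_ih+(1-\sigma_i)\gamma^2W_{3-i}.$$
Thus $W_i=hv_i$, where $v\in[0,1]^2$ is the unique solution of
$$v_1=\sigma_1+(1-\sigma_1)\gamma^2v_2,\qquad v_2=\sigma_2(1-\beta)+(1-\sigma_2)\gamma^2v_1.$$

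Set $f=1-v_1\in[0,1]$ and $g=(v_1-v_2)/\beta$. Then $hf$ and $hg$ are readable. Always passing gives $f=1$, and always stopping gives $g=1$.

Since $v_1\ge\gamma^2v_2$, we have $g\ge-\beta$. If $\gamma^2v_1\le1-\beta$, then $v_2\ge\gamma^2v_1$, so $g\le\beta$. Otherwise $v_1,v_2\ge1-\beta$, so $f\le\beta$ and $g\le1$. ∎

**Proof of Theorem 2.** Take a complete binary tree of depth $\ell$ with the signal $h=1$ at its root. At each internal node, use Lemma 9 to pass $hf$ to one child and $hg$ to the other. Output the $2^\ell$ leaf signals $h_z$ at states $x_z$, and output $0$ at a state $x_0$. The number of states is
$$1+2(2^\ell-1)+2^\ell+1=3\cdot2^\ell.$$
The factors along a branch are controlled independently. Hence $d_{\Delta_\forall}(x_z,x_0)=\kappa$, while $d_{\Delta_\pi}(x_z,x_0)=\kappa|h_z|$.

Given a policy, mark at each internal node one outgoing edge whose factor has magnitude at most $\beta$. Exactly $\sum_{i<j}\binom\ell i$ leaves lie below fewer than $j$ marked edges. Under the hypothesis on $K$, some leaf $z$ lies below at least $j$ marked edges for each of the $K$ policies. All of them then have $|h_z|\le\beta^j$. ∎

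**Proof of Corollary 2.** The upper bound is Theorem 1. For the lower bound, take $\ell=\lfloor\log_2(N/3)\rfloor$ and pad the MDP with terminal states. For large $N$ we have $K\le2^{(1-\delta/2)\ell}$. Choose $c\in(0,\frac12)$ whose binary entropy is below $\delta/2$. Then $\sum_{i\le c\ell}\binom\ell i<2^{\delta\ell/2}$, so Theorem 2 applies with $j=\lceil c\ell\rceil$. ∎

## B Proofs of the section Approximation from many policies

**Proof of Lemma 1.** We repeat the argument of White and Zhang (2026, Lemma 18), with policies in place of coordinates. The distance $d_{\Delta_\pi}(s,t)$ is a convex function of $V^\pi$, so each pair has an extremal policy attaining its $d_{\Delta_\forall}$ distance.

Scan the pairs in non-increasing order of $d_{\Delta_\forall}$. Whenever the policies kept so far underestimate a pair by a factor greater than $D$, keep its extremal policy and record the pair as an edge.

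Suppose recorded edges $e_1,\dots,e_r$ form a cycle, with $e_1$ recorded first and $\pi$ its policy. Then
$$d_{\Delta_\forall}(e_1)=d_{\Delta_\pi}(e_1)\le\sum_{i\ge2}d_{\Delta_\pi}(e_i)<\frac{r-1}{D}\,d_{\Delta_\forall}(e_1).$$
So $r>D+1$, and at most $\mathrm{ex}(N,D)$ policies are kept. ∎

For the lower bound, let $G=(X,E)$ have no cycle of length at most $D+1$, and put $\theta=1/(\lfloor D\rfloor+1)$. As in lower bounds for spanners (Althöfer et al. 1993), we use the fact that deleting an edge leaves its endpoints at distance at least $1/\theta$. For $e=\{x,y\}$, write $\nabla_eF=|F(x)-F(y)|$.

**Lemma 10.** *There are functions $b_x:X\to\mathbb R$, for $x\in X$, with $\nabla_eb_x\le\frac12$ on every edge. Moreover, for each edge $e=\{s,t\}$,*
$$\nabla_e(b_s-b_t)=1,\qquad\nabla_{e'}(b_s-b_t)\le\theta\quad\text{for all edges }e'\ne e.$$

*Proof.* Let $\phi(r)=\max(0,\frac12-\theta r)$, with $\phi(\infty)=0$. Define
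$$b_x(y)=\sum_{r\ge\mathrm{dist}(x,y)}\phi(r),$$
where the sum is over integers. The first claim is immediate.

Let $d'$ be the distance in $G-e$. We claim that
$$b_s(y)-b_t(y)=\phi(d'(s,y))-\phi(d'(t,y)),$$
with at most one nonzero term on the right. By symmetry, assume $i=d'(s,y)\le j=d'(t,y)$. Since $i+j\ge1/\theta$, we have $\phi(j)=0$. If $i<j$, the distances in $G$ are $i$ and $i+1$, so both sides equal $\phi(i)$. If $i=j$, both sides vanish.

This function equals $\frac12$ at $s$ and $-\frac12$ at $t$. Consider any other edge $\{y,y'\}$. If the two values do not have strictly opposite signs, they differ by at most $\theta$, because $\phi$ is $\theta$-Lipschitz. If the value is positive at $y$ and negative at $y'$, they differ by
$$1-\theta\big(d'(s,y)+d'(t,y')\big)\le\theta,$$
because $d'(s,y)+1+d'(y',t)\ge1/\theta$. ∎

**Proof of Theorem 3.** Put $T=\lceil4/\mu\rceil$ and $n=\lfloor\mu N/14\rfloor\ge4$. Take $G$ with $n$ vertices and $\mathrm{ex}(n,D)$ edges.

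*The MDP.* Set $\alpha_1=1$. In round $j=1,\dots,T$, split $\alpha_j$ twice over $X$, obtaining vectors $\lambda^j$ and $\nu^j$. Then pick $\alpha_{j+1}$ among the $n$ readable quantities
$$\frac12\Big(\lambda^j_x+\sum_{y:\{x,y\}\in E}\nu^j_y\Big),\qquad x\in X.$$
Finally, output on $X$ the function
$$F=\frac1T\sum_{j=1}^T\sum_{x\in X}(\lambda_x^j-\nu_x^j)\,b_x.$$
Since $\mu\le\frac12$, this uses $1+3T(n-1)+n\le14n/\mu\le N$ states. Pad with terminal states.

*Deterministic policies.* Here $\lambda^j=\alpha_je_{s_j}$ and $\nu^j=\alpha_je_{t_j}$ for some vertices $s_j,t_j$, so
$$F=\frac1T\sum_j\alpha_j(b_{s_j}-b_{t_j}).$$
We always have $0\le\alpha_{j+1}\le\alpha_j$. If $\{s_j,t_j\}\in E$, then $\alpha_{j+1}=\alpha_j$ is attainable. Repeating one edge $e$ in every round therefore gives $\nabla_eF=1$. Hence $d_{\Delta_\forall}(e)\ge\kappa$ for all $e\in E$.

If $\{s_j,t_j\}\notin E$, then $\alpha_{j+1}\le\alpha_j/2$. So the $\alpha_j$ of such rounds sum to at most $2$. Let $n_e$ count the rounds that select the edge $e$. Lemma 10 gives
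$$\nabla_eF\le\theta+\frac2T+\frac{n_e}T\le\frac1D-\frac\mu2+\frac{n_e}T.$$
Since $\sum_en_e\le T$,
$$\sum_{e\in E}\max\Big(0,\ \nabla_eF-\frac1D+\frac\mu2\Big)\le1.\tag{4}$$

*All policies.* The left side of (4) is a convex function of $V^\pi$, so (4) holds for stochastic policies too. Any one policy thus has $\nabla_eF\ge1/D$ on at most $2/\mu$ edges. A set with distortion at most $D$ must achieve this on every edge. It therefore contains at least $\mu\,\mathrm{ex}(n,D)/2$ policies.

Finally, restricting an extremal $N$-vertex graph to $n$ random vertices shows that
$$\mathrm{ex}(n,D)\ge\frac{n(n-1)}{N^2}\,\mathrm{ex}(N,D)\ge\frac{\mu^2}{784}\,\mathrm{ex}(N,D),$$
where we used $n-1\ge\mu N/28$. Combining the two bounds proves the theorem. ∎
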